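\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\renewcommand{\P}{\mathbf P}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\bX}{\mathbf X}
\newcommand{\be}{\mathbf e}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ML}{\theta^{\mathrm{ML}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Log}{Log}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Strong consistency and efficiency of a drift estimator for the discretized
fractional Ornstein--Uhlenbeck process with arbitrary drift and unknown Hurst
index $H\in(0,1)$}
\author{Claude}
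\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fractional Ornstein--Uhlenbeck process is observed $n^m$ times with step
$n^{-1}$. The drift parameter $\theta\in\R$, the Hurst index $H\in(0,1)$ and the
noise level $\sigma$ are unknown. We construct a weighted version of the
estimator of Kubilius, Mishura, Ralchenko and Seleznjev that is strongly
consistent for every $\theta$, every $H$ and every $m>1$. Moreover, it is
asymptotically equivalent to the maximum likelihood estimator computed from the
continuous trajectory with known $H$ and $\sigma$. The equivalence has a
polynomial rate. It holds almost surely, and in probability uniformly over
bounded sets of $\theta$, including neighbourhoods of zero. Thus a single
estimator is efficient in both the ergodic and the explosive case. We also show
that the unweighted estimator diverges if $\theta<0$ and $H<\frac12$.
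\end{abstract}

\section{Introduction}

Fix a probability space carrying a fractional Brownian motion $B^H$ with Hurst
index $H\in(0,1)$, i.e.\ a continuous centered Gaussian process with $B^H_0=0$
and $\E(B^H_t-B^H_u)^2=|t-u|^{2H}$. The fractional Ornstein--Uhlenbeck process
\cite{CKM} solves the Langevin equation
\begin{equation}\label{langevin}
X_t=x_0+\theta\int_0^tX_u\,du+\sigma B^H_t,\qquad t\ge0,
\end{equation}
with nonrandom $x_0,\theta\in\R$ and $\sigma>0$. Our aim is to estimate $\theta$
from the values $X_{k/n}$, $0\le k\le N$, without knowing $H$, $\sigma$ or the
sign of $\theta$. The time horizon is $T=N/n$.

For $H<\frac12$, $\sigma=1$ and $N=n^m$, Kubilius, Mishura, Ralchenko and
Seleznjev \cite{KMRS} studied
\begin{equation}\label{lse}
\widehat\theta_n=\frac{\sum_{k<N}X_{k/n}(X_{(k+1)/n}-X_{k/n})}
{\frac1n\sum_{k<N}X_{k/n}^2}.
\end{equation}
Their main theorems assert strong consistency for $\theta>0$, $m>1$, and
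consistency for $\theta<0$, $m>\frac1{2H}$. Kukush, Mishura and Ralchenko
\cite{KMR} remarked that \eqref{lse} appears to fail for $\theta<0$, and
Proposition~\ref{diverge} below confirms this. For all $H$ and integer $m>1$
they proved strong consistency of the discretizations of
\begin{equation}\label{two}
-\left(\frac1{H\Gamma(2H)T}\int_0^TX_t^2\,dt\right)^{-\frac1{2H}}
\quad(\theta<0),\qquad\qquad
\frac{X_T^2}{2\int_0^TX_t^2\,dt}\quad(\theta>0).
\end{equation}
For a continuous record and known $H\ge\frac12$, Moers \cite{Moers} had used
essentially the sum of these two statistics to treat both signs at once.

Finer results for discrete data are specific to one sign. In the ergodic case
$\theta<0$, the limit theory of the first estimator in \eqref{two} is given in
\cite{HNZ}. Its rate is slower than $\sqrt T$ for $H\ge\frac34$, and its
discretization is treated under restrictions on the mesh. Unknown $H$ and
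$\sigma$ are allowed in \cite{BI,HH}. Efficiency of maximum likelihood is proved
in \cite{TYZ} for a stationary process with fixed step, and in \cite{CM} for
classes of stationary Gaussian arrays, which include high-frequency schemes. In
the explosive case $\theta>0$, $x_0=0$, the error of the second estimator in
\eqref{two}, multiplied by $e^{\theta T}$, tends in law to $2\theta\mathcal C$,
where $\mathcal C$ is standard Cauchy \cite{EEO}. The theory of least squares
from discrete explosive data, for all $H$, is developed in \cite{JPXYY}.

The benchmark for all these procedures is the maximum likelihood estimator for a
continuous record with known $H$ and $\sigma$ \cite{KB,TV}. Write
$B^H_t=\int_0^tK_H(t,u)\,dW_u$, where $K_H$ is the Molchan kernel and $W$ is a
Wiener process generating the same Gaussian space as $B^H$ on each $[0,T]$. Let
$Q$ be the adapted process with
$\int_0^tK_H(t,u)Q_u\,du=\sigma^{-1}\int_0^tX_u\,du$. The log-likelihood ratio
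of $\theta+v$ to $\theta$ is $vS_T-\frac12v^2I_T$, and
\begin{equation}\label{mle}
\ML_T=\theta+\frac{S_T}{I_T},\qquad\text{where}\quad
S_T=\int_0^TQ_t\,dW_t,\quad I_T=\int_0^TQ_t^2\,dt.
\end{equation}
The limit laws of $\ML_T$ were found in \cite{BK,Tanaka,TXY}, and a consistent
discretization for known $H$ was given in \cite{TV}. We know of no earlier
discrete-time estimator that has been shown to attain this benchmark for
$\theta\ge0$ and $H\ne\frac12$, or uniformly across the change of sign.

We obtain one by inserting a weight matrix into \eqref{lse}. For $\alpha\in\R$
and $h\in(0,1)$ put
\[
g_{\alpha,h}(\lambda)=\sum_{l\in\mathbb Z}
\frac{2\cosh\alpha-2\cos\lambda}{\alpha^2+(\lambda+2\pi l)^2}
|\lambda+2\pi l|^{1-2h},\qquad
\Sigma_{\alpha,h}=\left(\frac1{2\pi}\int_{-\pi}^\pi
e^{i(k-l)\lambda}g_{\alpha,h}(\lambda)\,d\lambda\right)_{k,l=0}^{N-1}.
\]
For $p\in\R^N$ and $0\le k\le N-4$ let
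\[
(D_1p)_k=p_{k+1}-p_k,\qquad (D_2p)_k=p_{k+3}+p_{k+2}-p_{k+1}-p_k.
\]
Let $v_i(\alpha,h)$ be the common diagonal entry of
$D_i\Sigma_{\alpha,h}D_i^\top$, and $\Lambda=\frac12\log_2(v_2/v_1)$. Write
$\bX=(X_{k/n})_{k<N}$, $\bX^+=(X_{(k+1)/n})_{k<N}$,
$\Log y=\log((y\vee\frac12)\wedge2)$, and $|\cdot|$ for the Euclidean norm.
Start from $R_0=1+\widehat\theta_n/n$ and $h_0=\frac12$. With $a_j=\Log R_j$ and
$\be_j=\bX^+-e^{a_j}\bX$, define recursively
\begin{equation}\label{iter}
\begin{gathered}
h_j=h_{j-1}-\Lambda(a_{j-1},h_{j-1})
+\log_2\frac{|D_2\be_{j-1}|}{|D_1\be_{j-1}|},\\
\alpha_j=|a_{j-1}|+2^{-j},\qquad
R_j=\frac{\bX^\top\Sigma_{\alpha_j,h_j}^{-1}\bX^+}
{\bX^\top\Sigma_{\alpha_j,h_j}^{-1}\bX}.
\end{gathered}
\end{equation}
If $h_j$ is undefined or lies outside $(0,1)$, replace it by $\frac12$. Stop at
$j=j_n:=\lceil\log_2(n^{1/4}N^{1/2})\rceil$ and set
\begin{equation}\label{est}
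\bar\theta_n=na_j,\qquad \bar H_n=h_j,\qquad
\bar I_n=\frac N{n^2}\,
\frac{\bX^\top\Sigma_{\alpha_j,h_j}^{-1}\bX}
{\be_j^\top\Sigma_{\alpha_j,h_j}^{-1}\be_j}.
\end{equation}

Our main result, Theorem~\ref{main1}, states that for some $\gamma=\gamma(H)>0$
\[
\sqrt{I_T}\,\bigl|\bar\theta_n-\ML_T\bigr|\le n^{-\gamma}
\]
with probability $1-O(n^{-\gamma})$, uniformly over bounded sets of $\theta$,
and almost surely for all large $n$. The only condition on the design is
$n\le N\le\exp(n^\gamma)$, which holds eventually for $N=\lfloor n^m\rfloor$ with
any real $m>1$. Strong consistency and the limit laws for all $\theta\in\R$
follow. For instance, if $\theta>0$ and $x_0=0$, the least squares limit
$2\theta\mathcal C$ is improved to $2\theta\sqrt{\sin\pi H}\,\mathcal C$.

Several ingredients are classical. Iterated generalized least squares goes back
to Cochrane and Orcutt \cite{CO}. For a known noise covariance, $R_j$ is the
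likelihood estimator of an autoregression coefficient, studied in \cite{BCK}.
The formula for $h_j$ is a bias-corrected ratio of quadratic variations of the
kind used in \cite{IL,BI}. The offset $2^{-j}$ has a specific purpose. If
$h<\frac12$, then $g_{\alpha,h}(0)$ is of order $\alpha^2$, so too small an
$\alpha$ overweights the lowest frequencies. The offset keeps $\alpha_j$ above
$|\theta|/n$.

Section~\ref{s2} contains bounds for the process and for the weight matrices.
The numerator of the estimator is treated in Section~\ref{s3} and the
denominator in Section~\ref{s4}. In Section~\ref{s5} we analyse the iteration
and prove the main theorems. Auxiliary statements are collected in
Section~\ref{s6}.

\section{Bounds for the fractional Ornstein--Uhlenbeck process and for the
weight matrices}\label{s2}

Fix $H\in(0,1)$ and $K\ge1$, and let $|\theta|\le K$. Positive constants $c,C$
may depend on $H$, $K$ and on a Sobolev index, but not on
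$n,N,\theta,\sigma,x_0$. The symbol $\asymp$ and the words ``for large $n$'' are
understood in the same uniform sense. Put $s=\frac12-H$,
$c_H=\Gamma(2H+1)\sin\pi H$, and rescale the step to one:
\[
Y_t=\frac{n^HX_{t/n}}{\sigma\sqrt{c_H}},\qquad
B_t=\frac{n^HB^H_{t/n}}{\sqrt{c_H}},\qquad a=\frac\theta n,\qquad
\kappa=|a|\vee\frac1N.
\]
Then $Y_t=Y_0e^{at}+\int_0^te^{a(t-u)}dB_u$. Up to and including
Lemma~\ref{process}, $n$ and $N$ may be arbitrary positive reals.

For $|r|<\frac12$ let $\dot H^r$ be the homogeneous Sobolev space on $\R$, with
inner product $\langle\cdot,\cdot\rangle_r$ and norm
\[
\|\phi\|_r^2=\frac1{2\pi}\int|\widehat\phi(\lambda)|^2|\lambda|^{2r}d\lambda,
\qquad\widehat\phi(\lambda)=\int e^{-i\lambda t}\phi(t)\,dt.
\]
The pairing $(f,\phi)=\int f\phi$ extends to $\dot H^{-r}\times\dot H^r$. The
Hilbert transform is bounded on $L^2(|\lambda|^{2r}d\lambda)$ \cite{HMW}. Hence
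multiplication by $\ind_{[0,N]}$, denoted by $\chi$, is a projection on
$\dot H^r$ with norm bounded independently of $N$. Its range $\cH_r$ is the
closure of the step functions supported in $[0,N]$. By the spectral
representation of $B^H$, the Wiener integral $B(\phi)=\int\phi\,dB$ is an
isometry on $\cH_s$.

For $f\in\cH_{-s}$ define $\cG f\in\cH_s$ by
$\langle\cG f,\phi\rangle_s=(f,\phi)$ for all $\phi\in\cH_s$. By
Lemma~\ref{regular} there is $\nu=\nu(H)\in(0,\frac16]$, with
$\nu<\frac12-|s|$, such that
\begin{equation}\label{G}
c\|f\|_{-s}\le\|\cG f\|_s\le\|f\|_{-s},\qquad
\|\cG f\|_{s\pm\nu}\le C\|f\|_{-s\pm\nu},
\end{equation}
the latter for $f\in\cH_{-s+\nu}$. Put $\Phi=\cG\chi Y$. The relation
$B(\phi)=\int_0^T\mathcal K\phi\,dW$ defines an isometry $\mathcal K$ of $\cH_s$
onto $L^2[0,T]$. Testing against $\ind_{[0,t]}$ gives $\mathcal K\Phi=nQ$. Since
the Skorokhod integral $\dv$ extends the It\^o integral
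\cite[Section 1.3]{Nualart},
\[
I:=\|\Phi\|_s^2=n^2I_T,\qquad S:=\dv\Phi=nS_T.
\]
If an $\cH_s$-valued $F$ has chaos components of orders $0$ and $1$ only, the
variance formula for $\dv$ gives
\begin{equation}\label{div}
\E(\dv F)^2\le2\E\|F\|_s^2.
\end{equation}

The size of the information will be measured by
\[
J=\frac N\kappa+\frac{e^{2a_+N}}{\kappa^2}\bigl(1+Y_0^2\kappa^{2H}\bigr)=n^2J_T,
\qquad
J_T=\frac T{k_T}+\frac{e^{2\theta_+T}}{k_T^2}
\Bigl(1+\frac{x_0^2k_T^{2H}}{\sigma^2c_H}\Bigr),
\]
where $k_T=|\theta|\vee T^{-1}$. Note that $J\ge N/\kappa\ge\kappa^{-2}$.

\begin{lemma}\label{process}
$(i)$ If $|r|<\frac12$ and $|r+s|<\frac12$, then
$\E\|\chi Y\|_r^2\le C\kappa^{2(r+s)}J$.

$(ii)$ $\E I\asymp J$ and $\E\|\Phi\|_{s\pm\nu}^2\le C\kappa^{\pm2\nu}J$.
\end{lemma}

\begin{proof}
Write $e_b(t)=e^{bt}\ind_{[0,N]}(t)$. By Lemma~\ref{fourier}$(i)$, the mean of
$Y$ contributes
\[
Y_0^2\|e_a\|_r^2\asymp\kappa^{2(r+s)}e^{2a_+N}\kappa^{-2}Y_0^2\kappa^{2H}
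\]
to $\E\|\chi Y\|_r^2$. In view of \eqref{G}, we may therefore assume $Y_0=0$.

$(i)$ Let $a\le0$. On $[0,N]$ the process $Y$ coincides with
$t\mapsto\int_0^Ne_a(t-u)\,dB_u$, whose Fourier transform is
$\widehat e_a(\lambda)B(\chi e^{-i\lambda\cdot})$. The boundedness of $\chi$ and
Lemma~\ref{fourier} give
\begin{equation}\label{stable}
\E\|\chi Y\|_r^2\le CN\int
\frac{|\lambda|^{2r}(|\lambda|+N^{-1})^{2s}}{(\kappa+|\lambda|)^2}\,d\lambda
\le CN\kappa^{2(r+s)-1}.
\end{equation}
Here $(|\lambda|+N^{-1})^{2s}$ was bounded by $(|\lambda|+\kappa)^{2s}$ if
$s\ge0$ and by $|\lambda|^{2s}$ if $s<0$. For $a>0$ use
\begin{equation}\label{split}
Y_t=e^{at}\bigl(Y_0+B(e_{-a})\bigr)-\int_t^Ne^{-a(u-t)}dB_u.
\end{equation}
After the reflection $t\mapsto N-t$, the last term has the law of the centered
solution with drift $-a$, so it obeys \eqref{stable}. The first term contributes
$\|e_a\|_r^2\|e_{-a}\|_s^2\le Ce^{2aN}\kappa^{2(r+s)-2}$.

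$(ii)$ The upper bounds follow from $(i)$ and \eqref{G}. By
Lemma~\ref{fourier}$(i)$, $\E Y_t^2\ge ce^{2a_+t}\kappa^{2s-1}$ for
$N/2\le t\le N$. Integrating, we get $\E\|\chi Y\|_0^2\ge c\kappa^{2s}J$. The
function $F(r)=\kappa^{-2(r+s)}J^{-1}\E\|\chi Y\|_r^2$ is log-convex by
H\"older's inequality, and $F(0)\ge c$. If $s\ne0$, fix a small $r$ with the
sign of $s$. Then $0$ lies between $-s$ and $r$, and $F(r)\le C$ by $(i)$. Hence
$F(-s)\ge c$ in all cases, and \eqref{G} gives $\E I\ge cJ$.
\end{proof}

From now on, unless stated otherwise, $N\ge n$ are integers and $n$ is large,
so that $\kappa\le K/n<1$. The function
$\psi^\alpha(t)=e^{\alpha(1/2-t)}\ind_{[0,1)}(t)$ satisfies
\begin{equation}\label{psi}
|\widehat{\psi^\alpha}(\lambda)|^2
=\frac{2\cosh\alpha-2\cos\lambda}{\alpha^2+\lambda^2}
=\int_0^1\!\!\int_0^1\cosh(\alpha(1-t-u))\cos(\lambda(t-u))\,dt\,du.
\end{equation}
Put $\psi_k=\psi^a(\cdot-k)$ and $\rho=e^a$. Let $y,\eps,\zeta\in\R^N$ have the
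coordinates
\[
y_k=e^{a/2}Y_k,\qquad \eps_k=B(\psi_k),\qquad
\zeta_k=B\bigl((k+1-\cdot)\psi_k\bigr),\qquad 0\le k<N,
\]
and put $y_N=e^{a/2}Y_N$. By \eqref{psi}, $\Sigma:=\Sigma_{a,H}=\Sigma_{|a|,H}$
is the Gram matrix of $(\psi_k)_{k<N}$ in $\cH_s$ and the covariance matrix of
$\eps$. Solving the equation on $[k,k+1]$, we obtain
\begin{equation}\label{ar}
y_{k+1}=\rho(y_k+\eps_k),\qquad
\langle\Phi,\psi_k\rangle_s=\int Y_t\psi_k(t)\,dt=y_k+\zeta_k.
\end{equation}
Write $[p,q]_{\alpha,h}=p^\top\Sigma_{\alpha,h}^{-1}q$ and
$|p|_{\alpha,h}^2=[p,p]_{\alpha,h}$. The subscript $*$ stands for the true pair
$(a,H)$. By \eqref{ar},
\begin{equation}\label{error}
R_j=\rho(1+u_j),\qquad u_0=\frac{y^\top\eps}{|y|^2},\qquad
u_j=\frac{[y,\eps]_{\alpha_j,h_j}}{|y|^2_{\alpha_j,h_j}}\quad(j\ge1).
\end{equation}
The words numerator and denominator refer to the last fraction. Call a pair
$(\alpha,h)$ \emph{admissible} if $|a|\le\alpha\le2$ and $|h-H|\le\log^{-2}N$.
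For such a pair put $d=\alpha-|a|$. Matrix inequalities are meant in the sense
of quadratic forms.

\begin{lemma}\label{matrix}
For large $n$ and all admissible $(\alpha,h)$ the following hold.
\begin{itemize}
\item[$(i)$] $\Sigma_{\alpha,H}\ge cN^{-1}\Id$ and
$\tr\Sigma+\tr\Sigma^{-1}\le CN$. Moreover, $\Sigma\le C\,\Id$ if $s\ge0$, and
$\Sigma^{-1}\le C\,\Id$ if $s\le0$.
\item[$(ii)$] $\pm\partial_h^k\Sigma_{\alpha,h}\le C(\log N)^k\Sigma_{\alpha,H}$
for $k=1,2$, and $c\Sigma\le\Sigma_{\alpha,h}\le C(\Sigma+d^2\Id)$.
\item[$(iii)$] For all $p,q\in\R^N$,
\[
|p^\top(\Sigma_{\alpha,h}-\Sigma_{a,h})q|\le
Cd\,(p^\top\Sigma_{\alpha,h}p)^{1/2}(|q|^2+q^\top\Sigma q)^{1/2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
We may assume $h\in[\frac H2,\frac{1+H}2]$. For $|\lambda|\le\pi$ we have
$2\cosh\alpha-2\cos\lambda\asymp\alpha^2+\lambda^2$. Separating the term $l=0$
in the series for $g_{\alpha,h}$, we get
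\begin{equation}\label{g}
g_{\alpha,h}\asymp|\lambda|^{1-2h}+\alpha^2,\qquad
|\partial_h^kg_{\alpha,h}|\le
C\bigl(|\lambda|^{1-2h}\bigl|\log|\lambda|\bigr|^k+\alpha^2+\lambda^2\bigr).
\end{equation}
With $\widehat p(\lambda)=\sum p_ke^{-ik\lambda}$, we have
$p^\top\Sigma_{\alpha,h}p=\frac1{2\pi}\int_{-\pi}^\pi|\widehat p|^2g_{\alpha,h}$
and $|\widehat p|^2\le N|p|^2$.

$(i)$ The interval $|\lambda|\le1/N$ carries at most $2|p|^2$ of
$\int_{-\pi}^\pi|\widehat p|^2=2\pi|p|^2$, and $g_{\alpha,H}\ge c/N$ outside it.
This proves the first bound. The Cauchy--Schwarz inequality gives
$(p^\top q)^2\le q^\top\Sigma q\cdot\frac1{2\pi}\int|\widehat p|^2/g_{a,H}$.
Take a coordinate vector $p$ and $q=\Sigma^{-1}p$. It follows that the diagonal
entries of $\Sigma^{-1}$ are at most $\frac1{2\pi}\int1/g_{a,H}\le C$. The other
claims follow directly from \eqref{g}.

$(ii)$ Let $\lambda_0=N^{-3/(1-H)}$. For $|\lambda|\ge\lambda_0$, \eqref{g}
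gives $|\partial_h^kg_{\alpha,h}|\le C(\log N)^kg_{\alpha,H}$. Since
$1-2h\ge-H$, the remaining frequencies contribute at most
\[
CN|p|^2\int_0^{\lambda_0}\lambda^{-H}\log^2\lambda\,d\lambda
\le CN^{-1}|p|^2\le Cp^\top\Sigma_{\alpha,H}p.
\]
Integration in $h$ now yields
$\frac12\Sigma_{\alpha,H}\le\Sigma_{\alpha,h}\le2\Sigma_{\alpha,H}$. Finally,
$cg_{a,H}\le g_{\alpha,H}\le C(g_{a,H}+d^2)$ by \eqref{g}.

$(iii)$ The derivative of \eqref{psi} with respect to $\alpha^2$ is
$O((1+\lambda^2)^{-1})$ on $\R$. Also $\alpha^2-a^2\le2\alpha d$. Therefore
\[
|g_{\alpha,h}-g_{a,h}|\le C\alpha d\,(1+|\lambda|^{1-2h})
\le Cd\sqrt{g_{\alpha,h}(1+g_{a,h})}.
\]
Apply the Cauchy--Schwarz inequality and the bound $\Sigma_{a,h}\le C\Sigma$
from $(ii)$.
\end{proof}

\section{Bounds for the numerator of the weighted estimator}\label{s3}

We first show that $\Phi$ is close to the span of $\psi_0,\dots,\psi_{N-1}$.
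This is why discretization loses no information asymptotically. The discrete
counterpart of $\Phi$ is
\[
\Phi_n=\sum_{k=0}^{N-1}(\Sigma^{-1}y)_k\psi_k,\qquad\|\Phi_n\|_s=|y|_*.
\]

\begin{lemma}\label{approx}
$(i)$ There is $z\in\R^N$, a bounded linear function of $\Phi$, such that
$|z|^2\le C\kappa^{H-1}I$ and such that $\Psi=\sum_{k=0}^{N-1}z_k\psi_k$
satisfies $\E\|\Phi-\Psi\|_s^2\le C\kappa^{2\nu H}J$.

$(ii)$ $\E\|\Phi-\Phi_n\|_s^2+\E(S-[y,\eps]_*)^2\le C\kappa^{2\nu H}J$.
\end{lemma}

\begin{proof}
$(i)$ Let $A=\{\kappa^{1+H}\le|\lambda|\le1\}$. Define a real sequence
$(z_k)_{k\in\mathbb Z}$ by
$\sum z_ke^{-ik\lambda}=\ind_A\widehat\Phi/\widehat{\psi_0}$ on $[-\pi,\pi]$.
We have $|\widehat{\psi_0}|\ge c$ on $A$, and $2s(1+H)\le1-H$. Hence
\[
\sum_kz_k^2\le C\sup_A|\lambda|^{-2s}\,\|\Phi\|_s^2\le C\kappa^{H-1}I.
\]
Put $f=\sum_{k\in\mathbb Z}z_k\psi_k$. Then $\widehat f=\ind_A\widehat\Phi$ on
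$[-\pi,\pi]$. By \eqref{psi},
\[
\int_{|\lambda|>\pi}|\widehat f|^2|\lambda|^{2s}d\lambda
=\int_A|\widehat\Phi|^2\sum_{l\ne0}
\frac{(a^2+\lambda^2)|\lambda+2\pi l|^{2s}}{a^2+(\lambda+2\pi l)^2}\,d\lambda
\le C\|\Phi\|_{s+\nu}^2,
\]
because $a^2+\lambda^2\le2|\lambda|\le2|\lambda|^{2(s+\nu)}$ on $A$. Adding the
parts of $\widehat\Phi$ above and below $A$, we get
\[
\|\Phi-f\|_s^2\le C\|\Phi\|_{s+\nu}^2+C\kappa^{2\nu(1+H)}\|\Phi\|_{s-\nu}^2.
\]
Since $\Phi-\Psi=\chi(\Phi-f)$, the claim follows from
Lemma~\ref{process}$(ii)$.

$(ii)$ Let $P$ be the orthogonal projection of $\cH_s$ onto the span of
$(\psi_k)_{k<N}$. Then $\|\Phi-P\Phi\|_s\le\|\Phi-\Psi\|_s$, and
$\|P\Phi-\Phi_n\|_s=|\zeta|_*$ by \eqref{ar}. The Fourier transform of
$(1-t)\psi_0(t)$ is $O((1+|\lambda|)^{-1})$. Thus the stationary sequence
$\zeta$ has spectral density at most $C(1+|\lambda|^{2s})$, and its covariance
matrix is at most $C(\Id+\Sigma)$. By Lemma~\ref{matrix}$(i)$,
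\begin{equation}\label{zeta}
\E|\zeta|^2+\E|\zeta|_*^2\le CN\le C\kappa J.
\end{equation}
This proves the bound for $\Phi-\Phi_n$. Next,
$\dv\Phi_n=[y,\eps]_*-\E[y,\eps]_*$. By \eqref{ar}, $y=\E y+F\eps$ with a
strictly lower triangular matrix $F$, so
$\E[y,\eps]_*=\tr(F^\top\Sigma^{-1}\Sigma)=0$. It remains to apply \eqref{div}
to $\Phi-\Phi_n$.
\end{proof}

To first order, an error in $h$ affects the numerator through
\[
V=y^\top\Sigma^{-1}\dot\Sigma\Sigma^{-1}\eps,\qquad
\dot\Sigma=\partial_h\Sigma_{a,h}\big|_{h=H}.
\]

\begin{lemma}\label{moments}
$(i)$ $\E|V|\le Cn^{-1/6}\sqrt{NJ}\,\log N$.

$(ii)$ We have $\E S^2\le CJ$, $\E|y|^2\le CJ/\kappa$ and
$\E|\eps|^2+\E|\Sigma^{-1}\eps|^2\le CN$. The variances of $|\eps|_*^2$,
$|D_1\eps|^2$ and $|D_2\eps|^2$ are at most $CN$.
\end{lemma}

\begin{proof}
$(i)$ Let $b=\lceil n^{1/3}\rceil$ and $k'=b\lfloor k/b\rfloor$. Write
$y=y'+y''$ with $y'_k=\rho^{k-k'}y_{k'}$. The vector $y'$ lies in a nonrandom
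subspace $E$ of dimension $\lceil N/b\rceil$. By \eqref{ar}, $y''=F\eps$, where
now $F$ is block diagonal with bounded entries and blocks of size at most $b$.
So $\|F\|\le Cb$. By Lemma~\ref{matrix}$(i)$, one of $\Sigma$, $\Sigma^{-1}$ has
bounded norm and the other has trace at most $CN$. Hence
\[
\E|y''|_*^2=\tr(\Sigma^{-1}F\Sigma F^\top)\le Cb^2N.
\]
By Lemma~\ref{matrix}$(ii)$, the covariance matrix of the centered vector
$\xi=\Sigma^{-1/2}\dot\Sigma\Sigma^{-1}\eps$ is at most $C(\log N)^2\Id$. If
$\Pi$ is the orthogonal projection onto $\Sigma^{-1/2}E$, then
$|V|\le|y|_*|\Pi\xi|+|y''|_*|\xi|$. Lemmas~\ref{process} and~\ref{approx} give
$\E|y|_*^2\le CJ$. Therefore
\[
\E|V|\le C\bigl(\sqrt{JN/b}+bN\bigr)\log N
\le C\bigl(b^{-1/2}+b\sqrt\kappa\bigr)\sqrt{NJ}\,\log N.
\]

$(ii)$ We have $\E S^2=\E I$. By \eqref{ar}, $|y|\le C\|\chi Y\|_0+|\zeta|$, so
the bound for $y$ follows from Lemma~\ref{process}$(i)$ and \eqref{zeta}. The
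next bound is Lemma~\ref{matrix}$(i)$. The variable $|\eps|_*^2$ is chi-square
with $N$ degrees of freedom. Finally, the spectral density of $D_i\eps$ is at
most $C\lambda^2g_{a,H}\le C$, so its covariance matrix has bounded norm.
\end{proof}

We now fix an event on which the rest of the argument is deterministic. Let
$\delta>0$ and assume that
\begin{equation}\label{design}
n\le N\le\exp(n^{\delta/4}).
\end{equation}
Let $\Omega_n'$ be the event that $|Z|\le n^\delta\E|Z|$ for every $Z$ in the
list
\begin{gather*}
I,\quad S,\quad V,\quad S-[y,\eps]_*,\quad\|\Phi-\Psi\|_s^2,\quad
\|\Phi-\Phi_n\|_s^2,\quad|y|^2,\quad|\eps|^2,\quad|\Sigma^{-1}\eps|^2,\\
|\eps|_*^2-N,\qquad|D_i\eps|^2-(N-3)v_i(a,H)\quad(i=1,2).
\end{gather*}
These variables belong to the sum of the Wiener chaoses of order at most two, on
which all $L^p$ norms, $1\le p<\infty$, are equivalent \cite{Janson}. By
Markov's inequality,
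\begin{equation}\label{good}
\P(\Omega_n')\ge1-C_\delta n^{-2}.
\end{equation}
Put $\Omega_n=\Omega_n'\cap\{I\ge n^{-\delta}J\}$.

We write $Z_1\preceq Z_2$ if $Z_1\le Cn^{C_0\delta}Z_2$ on $\Omega_n$, where
$C_0\ge1$ is an absolute constant. Only finitely many values of $C_0$ occur
below; in the one induction, Lemma~\ref{induction}, the factors are tracked
explicitly. We fix $\delta=\delta(H)$ so that $C_0\delta\le\nu H/100$ for all of
these values. Thus, for large $n$, every implied factor is at most
$n^{\nu H/50}$. Note that $\log N\preceq1$ and $I\preceq J\preceq I$.

\begin{lemma}\label{numer}
For large $n$, the following hold on $\Omega_n$ for all admissible $(\alpha,h)$
simultaneously.

$(i)$ $|[y,\eps]_{\alpha,h}|\preceq\sqrt J+(d+|h-H|)\sqrt N\,|y|_{\alpha,h}$.

$(ii)$ If $d\le2n^{-1/4}N^{-1/2}$ and $|h-H|\preceq N^{-1/2}$, then
\[
\bigl\|\Sigma^{-1/2}\Sigma_{\alpha,h}\Sigma^{-1/2}-\Id\bigr\|\preceq n^{-1/4},
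\qquad\bigl|[y,\eps]_{\alpha,h}-S\bigr|\preceq n^{-\nu H}\sqrt J.
\]
\end{lemma}

\begin{proof}
Put $p=\Sigma_{\alpha,h}^{-1}y$ and $q=\Sigma^{-1}\eps$. Then
\begin{equation}\label{resolvent}
[y,\eps]_{\alpha,h}=[y,\eps]_*-p^\top(\Sigma_{\alpha,h}-\Sigma_{a,h})q
-p^\top(\Sigma_{a,h}-\Sigma)q.
\end{equation}
Here $|[y,\eps]_*|\preceq\sqrt J$, $|q|^2+q^\top\Sigma q\preceq N$ and
$cp^\top\Sigma p\le p^\top\Sigma_{\alpha,h}p=|y|^2_{\alpha,h}$. So $(i)$ follows
from Lemma~\ref{matrix}$(ii)$ and $(iii)$.

Under the assumptions of $(ii)$, Lemma~\ref{matrix} gives
$\Sigma_{\alpha,h}\le C\Sigma$. It then bounds the operator norm in question by
$C(d\sqrt N+|h-H|\log N)\preceq n^{-1/4}$. Since $|y|_*\preceq\sqrt J$, it
follows that
\[
|y|_{\alpha,h}\preceq\sqrt J,\qquad
|\Sigma^{1/2}(p-\Sigma^{-1}y)|\preceq n^{-1/4}\sqrt J.
\]
The second term on the right of \eqref{resolvent} is thus
$\preceq d\sqrt{NJ}\preceq n^{-1/4}\sqrt J$ in absolute value. For the third
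term, Taylor's formula and Lemmas~\ref{matrix}$(ii)$ and \ref{moments}$(i)$ give
\[
|p^\top(\Sigma_{a,h}-\Sigma)q|\preceq
|h-H|\bigl(|V|+n^{-1/4}\sqrt{NJ}\bigr)+|h-H|^2\sqrt{NJ}\preceq n^{-1/6}\sqrt J.
\]
Finally, $|[y,\eps]_*-S|\preceq n^{-\nu H}\sqrt J$ by Lemma~\ref{approx}$(ii)$.
\end{proof}

\section{How to bound the denominator from below}\label{s4}

We first bound the continuous-time information from below, and then transfer
the bound to the weighted sums.

\begin{lemma}\label{small}
$(i)$ $\P\{I_T\le tJ_T\}\le C\sqrt t$ for all $t,T>0$.

$(ii)$ For fixed $\theta,\sigma,x_0$, almost surely
$\inf_{T\ge1}I_TJ_T^{-1}\log^3(2+T)>0$.

$(iii)$ Under \eqref{design}, $\P(\Omega_n)\ge1-Cn^{-\delta/2}$. For fixed
parameters and any sequence $N=N_n$ that satisfies \eqref{design} for large $n$,
almost surely $\Omega_n$ occurs for all large $n$.
\end{lemma}

\begin{proof}
In $(i)$ and $(ii)$ we use Lemma~\ref{process} with $n=1$ and $N=T$.

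$(i)$ We use the Laplace transform, as in \cite[Section 6]{KMRS}. For
$\xi\sim\cN(\mu,\tau^2)$ and $v>0$,
\[
\E e^{-v\xi^2}=(1+2v\tau^2)^{-1/2}
\exp\Bigl\{-\frac{v\mu^2}{1+2v\tau^2}\Bigr\}\le(1+2v\E\xi^2)^{-1/2}.
\]
The coordinates of $\Phi$ in an eigenbasis of its covariance operator are
independent and Gaussian. Hence $\E e^{-vI_T}\le(1+2v\E I_T)^{-1/2}$. Take
$v=1/(tJ_T)$ and apply Markov's inequality and Lemma~\ref{process}$(ii)$.

$(ii)$ The process $I_T$ is nondecreasing, and $I_1>0$ a.s. So only large $T$
matter. If $\theta\le0$, then $J_T$ is at most a constant times $J_{2^k}$ for
$2^k\le T\le2^{k+1}$. By $(i)$ and the Borel--Cantelli lemma,
$I_{2^k}\ge k^{-3}J_{2^k}$ for all large $k$, which proves the claim. If
$\theta>0$, then a.s.
\[
e^{-\theta t}Y_t\to\xi_\infty:=Y_0+\int_0^\infty e^{-\theta u}dB_u\ne0.
\]
We have $\sqrt{I_T}\ge|(\chi Y,e_\theta)|/\|e_\theta\|_s$, where
$(\chi Y,e_\theta)\sim\xi_\infty e^{2\theta T}/(2\theta)$ and
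$\|e_\theta\|_s=O(e^{\theta T})$. Since $J_T=O(e^{2\theta T})$, we get
$\liminf I_T/J_T>0$.

$(iii)$ Combine $(i)$ and $(ii)$ with \eqref{good}, the Borel--Cantelli lemma
and the bound $\log^3(2+T)\le Cn^{3\delta/4}$.
\end{proof}

\begin{lemma}\label{denom}
For large $n$, on $\Omega_n$ and for all admissible $(\alpha,h)$,
\[
\Bigl|\frac{|y|_*^2}I-1\Bigr|\preceq n^{-\nu H},\qquad
|y|^2\ge c\kappa^{1-H}I,\qquad
|y|^2_{\alpha,h}\ge\frac{cI}{1+d^2\kappa^{H-1}}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{approx},
$\|\Phi-\Phi_n\|_s+\|\Phi-\Psi\|_s\preceq n^{-\nu H}\|\Phi\|_s$. This gives the
first claim. It also gives
\[
z^\top y=\langle\Psi,\Phi_n\rangle_s\ge I/2,\qquad
z^\top\Sigma z=\|\Psi\|_s^2\le2I.
\]
Recall that $|z|^2\le C\kappa^{H-1}I$. Hence
$z^\top\Sigma_{\alpha,h}z\le C(1+d^2\kappa^{H-1})I$ by
Lemma~\ref{matrix}$(ii)$. The other two claims now follow from
$(z^\top y)^2\le|z|^2|y|^2$ and
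$(z^\top y)^2\le z^\top\Sigma_{\alpha,h}z\,|y|^2_{\alpha,h}$.
\end{proof}

\section{Main consistency and efficiency results}\label{s5}

Put $M=\sqrt{\kappa J/N}\ge1$. Measuring the error of $R_j$ by $M|u_j|$ lets us
treat all values of $\theta$ together. We begin with a single step of
\eqref{iter}.

\begin{lemma}\label{step}
For large $n$, the following hold on $\Omega_n$, with implied factors
independent of $j$.
\begin{itemize}
\item[$(i)$] $M|u_0|\preceq n^{-H/2}$.
\item[$(ii)$] If $M|u_{j-1}|\le n^{-H/5}$ and
$h_{j-1}\in[\frac H2,\frac{1+H}2]$, then
\[
|h_j-H|\preceq N^{-1/2}+M|u_{j-1}|+n^{-1}|h_{j-1}-H|.
\]
\item[$(iii)$] If $(\alpha_j,h_j)$ is admissible, then
\[
M|u_j|\preceq n^{-1/2}\bigl(N^{-1/2}+|h_j-H|\bigr)+n^{-H/2}(\alpha_j-|a|).
\]
\end{itemize}
\end{lemma}

\begin{proof}
$(i)$ By Lemma~\ref{denom}, $M|u_0|\le M|\eps|/|y|\preceq\kappa^{H/2}$.

$(ii)$ Write $u=u_{j-1}$. The truncation in $\Log$ is inactive. So
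$a_{j-1}=a+\log(1+u)$, and $\be_{j-1}$ is proportional to $\eps-uy$. By
\eqref{ar}, $y_{k+1}-y_k=(\rho-1)y_k+\rho\eps_k$. Together with
Lemma~\ref{moments}$(ii)$, this yields
\[
|D_iy|\le C(\kappa|y|+|\eps|)\preceq M\sqrt N,\qquad
\left|\frac{|D_i(\eps-uy)|}{\sqrt{(N-3)v_i(a,H)}}-1\right|
\preceq N^{-1/2}+M|u|.
\]
Thus the logarithmic term in \eqref{iter} differs from $\Lambda(a,H)$ by
$\preceq N^{-1/2}+M|u|$.

The functions $v_i$ are positive and smooth on $\R\times(0,1)$, as one sees by
differentiating their spectral integrals. Self-similarity gives
$\Lambda(0,h)=h$. Hence $\beta(\alpha,h)=\Lambda(\alpha,h)-h$ satisfies
$|\partial_\alpha\beta|\le C$ and $|\partial_h\beta|\le C|\alpha|$ on
$[-1,1]\times[\frac H2,\frac{1+H}2]$. Up to the error found above, $h_j-H$
equals $\beta(a,H)-\beta(a_{j-1},h_{j-1})$. The absolute value of this
difference is at most $C(|u|+|a||h_{j-1}-H|)$. In particular, the value produced
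by \eqref{iter} lies in $(0,1)$ and is not replaced.

$(iii)$ Put $d=\alpha_j-|a|$ and $w^2=1+d^2\kappa^{H-1}$. By \eqref{error} and
Lemmas~\ref{numer}$(i)$ and~\ref{denom},
\[
M|u_j|\preceq w^2\sqrt{\kappa/N}+(d+|h_j-H|)\,w\sqrt\kappa.
\]
Since $N^{-1}\le\kappa$, we have
$w^2\sqrt{\kappa/N}\le\sqrt{\kappa/N}+d^2\kappa^H$. Also
$w\sqrt\kappa\le\sqrt\kappa+d\kappa^{H/2}$. Now use $d\le2$, $|h_j-H|\le1$ and
$\kappa\le K/n$.
\end{proof}

\begin{lemma}\label{induction}
For large $n$, on $\Omega_n$ and for $j=j_n$, the pair $(\alpha_j,h_j)$ is
admissible and
\[
\alpha_j-|a|\le2n^{-1/4}N^{-1/2},\qquad|h_j-H|\preceq N^{-1/2},\qquad
a_j=a+\log(1+u_j).
\]
\end{lemma}

\begin{proof}
Let $L=Cn^{C_0\delta}$ be a common implied factor in Lemma~\ref{step}, with
$1\le L\le n^{H/50}$. We prove by induction that
\begin{align}
&M|u_j|\le2^{-j}n^{-H/5},&&0\le j\le j_n,\label{indA}\\
&|h_j-H|\le2^{-j}n^{-H/6}+2LN^{-1/2},\quad0\le\alpha_j-|a|\le2^{1-j},
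&&1\le j\le j_n.\label{indB}
\end{align}
For $j=0$ this is Lemma~\ref{step}$(i)$. Suppose that the claims hold for $j-1$.
Then $h_{j-1}\in[\frac H2,\frac{1+H}2]$ and $|h_{j-1}-H|\le2^{1-j}+2LN^{-1/2}$;
both statements are also true for $h_0=\frac12$. By Lemma~\ref{step}$(ii)$,
\[
|h_j-H|\le L(1+2L/n)N^{-1/2}+2^{1-j}L(n^{-H/5}+n^{-1}),
\]
which gives the first part of \eqref{indB}. The second part follows from
$|a_{j-1}-a|\le2|u_{j-1}|\le2^{-j}$. By \eqref{indB} and \eqref{design},
$(\alpha_j,h_j)$ is admissible. Since $N^{-1/2}\le2^{1-j}n^{1/4}$ for
$j\le j_n$, Lemma~\ref{step}$(iii)$ gives
\[
M|u_j|\le2^{-j}\bigl(6L^2n^{-1/4}+3Ln^{-H/2}\bigr)\le2^{-j}n^{-H/5}.
\]
The lower bounds on $n$ used here do not depend on $j$, so the induction is
complete. It remains to note that $2^{-j_n}\le n^{-1/4}N^{-1/2}$.
\end{proof}

\begin{theorem}\label{main1}
For every $H\in(0,1)$ there is $\gamma>0$ with the following properties. Let
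$T=N/n$, and let $\mathcal E_n$ be the event
\[
\sqrt{I_T}\,\bigl|\bar\theta_n-\ML_T\bigr|
+\Bigl|\frac{\bar I_n}{I_T}-1\Bigr|+|\bar H_n-H|\le n^{-\gamma}.
\]

$(i)$ For every $K\ge1$ there are $C$ and $n_0$ such that
$\P(\mathcal E_n)\ge1-Cn^{-\gamma}$ whenever $n\ge n_0$,
$n\le N\le\exp(n^\gamma)$, $|\theta|\le K$, $\sigma>0$ and $x_0\in\R$.

$(ii)$ Fix $\theta\in\R$, $\sigma>0$, $x_0\in\R$ and a sequence $N=N_n$ with
$n\le N_n\le\exp(n^\gamma)$ for large $n$. Then almost surely $\mathcal E_n$
occurs for all large $n$.
\end{theorem}

\begin{proof}
Take $\gamma=\delta/4$. By Lemma~\ref{small}$(iii)$, it suffices to show that
$\Omega_n\subset\mathcal E_n$ for large $n$. Let $\alpha,h,u$ be the values at
step $j_n$. Lemmas~\ref{induction}, \ref{numer}$(ii)$ and~\ref{denom} give
\[
\bigl|[y,\eps]_{\alpha,h}-S\bigr|\preceq n^{-\nu H}\sqrt I,\qquad
\Bigl|\frac{|y|^2_{\alpha,h}}I-1\Bigr|\preceq n^{-\nu H},\qquad
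\Bigl|\frac{|\eps|^2_{\alpha,h}}N-1\Bigr|\preceq n^{-1/4}.
\]
Since $|S|\preceq\sqrt I$, we get $\sqrt I\,|u-S/I|\preceq n^{-\nu H}$ and
$|u|\preceq I^{-1/2}\preceq n^{-1}$. Hence
$\sqrt I\,|\log(1+u)-u|\le\sqrt I\,u^2\preceq n^{-1}$, and
\[
\sqrt{I_T}\,\bigl|\bar\theta_n-\ML_T\bigr|
=\sqrt I\,\bigl|\log(1+u)-S/I\bigr|\preceq n^{-\nu H}.
\]
Furthermore,
\[
\frac{\bar I_n}{I_T}=\frac{|y|^2_{\alpha,h}}I\cdot
\frac N{\rho^2\bigl(|\eps|^2_{\alpha,h}-u^2|y|^2_{\alpha,h}\bigr)},
\qquad u^2|y|^2_{\alpha,h}\preceq1,
\]
so $|\bar I_n/I_T-1|\preceq n^{-\nu H}$. Also $|\bar H_n-H|\preceq n^{-1/2}$.
By the choice of $\delta$, the sum of the three errors is at most $n^{-\gamma}$
for large $n$.
\end{proof}

\begin{theorem}\label{main2}
Let $H\in(0,1)$, $\theta\in\R$, $\sigma>0$ and $x_0\in\R$. Let
$N=\lfloor n^m\rfloor$ with any $m>1$ or, more generally, let $T=N/n\to\infty$
and $N\le\exp(n^\gamma)$ for large $n$.
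\begin{itemize}
\item[$(i)$] The estimators $\bar\theta_n$ and $\bar H_n$ are strongly
consistent. For large $n$ and all $t>0$, uniformly in $|\theta|\le K$, $\sigma$
and $x_0$,
\[
\P\bigl\{\sqrt{J_T}\,|\bar\theta_n-\theta|>t\bigr\}\le C(t^{-2/5}+n^{-\gamma}).
\]
Here $J_T\asymp\E I_T$ and $J_T\ge T/K$.
\item[$(ii)$] The following limits hold in law:
\begin{align*}
\sqrt T(\bar\theta_n-\theta)&\to\cN(0,2|\theta|)&&\text{if }\theta<0,\\
T\bar\theta_n&\to S^\circ/I^\circ&&\text{if }\theta=0,\\
e^{\theta T}(\bar\theta_n-\theta)&\to
2\theta\sqrt{\sin\pi H}\,\frac{\cN_1}{\cN_2+\mu}&&\text{if }\theta>0.
\end{align*}
Here $(S^\circ,I^\circ)$ is the pair $(S_1,I_1)$ for $\theta=x_0=0$, the
variables $\cN_1,\cN_2$ are independent and standard normal, and
$\mu=x_0\theta^H/(\sigma\sqrt{H\Gamma(2H)})$.
\item[$(iii)$] If $\theta\ne0$, then
$\bar I_n^{1/2}(\bar\theta_n-\theta)\to\cN(0,1)$ in law.
\end{itemize}
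\end{theorem}

\begin{proof}
By Lemma~\ref{small}$(ii)$, $I_T\to\infty$ a.s. The strong law for continuous
martingales gives $S_T/I_T\to0$ a.s., and strong consistency follows from
Theorem~\ref{main1}$(ii)$. For the uniform bound we may take $t\ge4$. By
Chebyshev's inequality and Lemma~\ref{small}$(i)$, outside an event of
probability at most $Ct^{-2/5}$ we have $|S_T|\le\frac12t^{1/5}\sqrt{J_T}$ and
$I_T\ge t^{-4/5}J_T$. If $\mathcal E_n$ also occurs, then
$\sqrt{J_T}\,|\bar\theta_n-\theta|\le t/2+t^{2/5}\le t$. Statements $(ii)$ and
$(iii)$ follow from Theorem~\ref{main1}, \eqref{mle} and Lemma~\ref{limits}.
\end{proof}

\begin{rem}
By Lemma~\ref{limits}, the continuous-record experiment with known $H$ and
$\sigma$ is locally asymptotically normal for $\theta<0$ and locally
asymptotically mixed normal for $\theta>0$. Its central sequence is the
normalized ratio $S_T/I_T$. Theorem~\ref{main1} therefore shows that
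$\bar\theta_n$ is efficient in the sense of the convolution theorem \cite{Jeg},
even among estimators that use the whole trajectory and the true $H,\sigma$.
The condition $T\to\infty$ cannot be weakened, since on a bounded interval the
laws for different $\theta$ are equivalent. The exponent $\gamma$ is not
explicit, and we do not claim that it is optimal.
\end{rem}

Finally, we show that the estimator \eqref{lse} does have to be modified.

\begin{proposition}\label{diverge}
Let $\theta<0$, $H<\frac12$, $n\to\infty$ and $T\to\infty$. Then
\[
n^{2H-1}\widehat\theta_n\to-\frac{|\theta|^{2H}}{\Gamma(2H+1)}
\quad\text{in probability.}
\]
In particular, $\widehat\theta_n\to-\infty$ in probability for every $m>1$.
\end{proposition}

\begin{proof}
The process $X$ differs from the stationary solution by a random multiple of
$e^{\theta t}$. The stationary solution is Gaussian, has variance
$\sigma^2H\Gamma(2H)|\theta|^{-2H}$, and its covariance vanishes at infinity
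\cite{CKM,HNZ}. By Chebyshev's inequality, $N^{-1}\sum_{k<N}X_{k/n}^2$ tends to
this variance in probability. The numerator of \eqref{lse} equals
\[
\tfrac12(X_T^2-x_0^2)-\tfrac12\sum_{k<N}(X_{(k+1)/n}-X_{k/n})^2.
\]
The first term is bounded in probability, while $Nn^{-2H}\to\infty$. By
\eqref{langevin}, each increment of $X$ differs from that of $\sigma B^H$ by
$O(n^{-1})$ in $L^2$, uniformly in $k$. By self-similarity and the ergodic
theorem for fractional Gaussian noise, the numerator is
$-\frac12\sigma^2Nn^{-2H}(1+o_\P(1))$. Taking the ratio completes the proof.
\end{proof}

\begin{rem}
The consistency statement of \cite{KMRS} for $\theta<0$ is thus incorrect. The
lower bounds for the variances of $\int_0^TX_t\,dt$ and $\sum_kX_{k/n}$ in its
proof discard cross terms that carry the negative factor $\theta$. In fact
$\theta\int_0^TX_t\,dt=X_T-x_0-\sigma B^H_T$ has variance of order $T^{2H}$, not
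$T^{2H+2}$.
\end{rem}

\section{Auxiliary results}\label{s6}

The first two lemmas are deterministic and do not depend on the results above.

\begin{lemma}\label{fourier}
Let $|r|<\frac12$, $\tau>0$ and $b,\omega\in\R$.

$(i)$ Put $f(t)=e^{bt}\ind_{[0,\tau]}(t)$ and $k=|b|\vee\tau^{-1}$. Then
$|\widehat f(\lambda)|\le Ce^{b_+\tau}/(k+|\lambda|)$ and
$\|f\|_r^2\asymp e^{2b_+\tau}k^{2r-1}$.

$(ii)$ The quantity $\tau^{-1}\|e^{i\omega\cdot}\ind_{[0,\tau]}\|_r^2$ is at
most $C(|\omega|+\tau^{-1})^{2r}$. For $\omega\ne0$ it tends to $|\omega|^{2r}$
as $\tau\to\infty$.
\end{lemma}

\begin{proof}
$(i)$ The upper bounds follow from
$|\widehat f(\lambda)|\le e^{b_+\tau}\min(\tau,2/|b-i\lambda|)$. For the lower
bound use $ce^{2b_+\tau}/k\le\|f\|_0^2\le\|f\|_r\|f\|_{-r}$.

$(ii)$ The quantity equals $\tau^{-2r}F(\tau\omega)$, where
\[
F(x)=\frac1{2\pi}\int\frac{4\sin^2(v/2)}{v^2}\,|v+x|^{2r}dv
\]
is locally bounded. It suffices to show that $F(x)/|x|^{2r}\to1$ as
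$|x|\to\infty$. The region $|v+x|<|x|/2$ contributes $O(|x|^{2r-1})$ to $F(x)$.
Outside it, $|1+v/x|^{2r}\le C(1+|v|)^{2r_+}$ for $|x|\ge1$, and dominated
convergence applies.
\end{proof}

\begin{lemma}\label{regular}
The bounds \eqref{G} hold for all sufficiently small $\nu>0$, with constants
independent of $N$.
\end{lemma}

\begin{proof}
The bounds are invariant under dilations, so let $N=1$. The spaces $\dot H^r$,
$|r|<\frac12$, are weighted $L^2$ spaces on the Fourier side and form a complex
interpolation scale. So do their images $\cH_r$ under the common projection
$\chi$ \cite{BL}. The spaces $\cH_r$ decrease as $r$ grows. Indeed, pairing with
a smooth cutoff of $e^{-i\lambda\cdot}$ gives
$\sup_{|\lambda|\le1}|\widehat\phi(\lambda)|\le C\|\phi\|_r$ for $\phi\in\cH_r$.

Let $A\phi$ be obtained by multiplying $\widehat\phi$ by $|\lambda|^{2s}$ and
then applying $\chi$. The operator $A:\cH_{s+t}\to\cH_{-s+t}$ is bounded for
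$|t|<\frac12-|s|$, and $(A\phi,\phi')=\langle\phi,\phi'\rangle_s$ on $\cH_s$.
Since $\chi$ is bounded and symmetric for the pairing, the pairing identifies
$\cH_{-s}$ with the dual of $\cH_s$, up to equivalence of norms. By the Riesz
theorem, $A$ is invertible for $t=0$, with inverse $\cG$. This and
$|(f,\phi)|\le\|f\|_{-s}\|\phi\|_s$ give the first part of \eqref{G}.

We now use Shneiberg's theorem \cite{Sh} (see also \cite{KM}): if an operator is
bounded from $E_i$ to $F_i$, $i=0,1$, for two Banach couples, then the set of
$\vartheta\in(0,1)$ for which it is an isomorphism of $[E_0,E_1]_\vartheta$ onto
$[F_0,F_1]_\vartheta$ is open. Hence $A$ is invertible for $t=\pm\nu$ with
$\nu$ small. The three inverses agree on $\cH_{-s+\nu}$, because the spaces are
nested.
\end{proof}

The last lemma gives the continuous-record limits. They are known
\cite{BK,Tanaka,TXY}; we include a proof that covers every $H$ and $x_0$ in the
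joint form needed above.

\begin{lemma}\label{limits}
In the notation of Theorem~\ref{main2}, the following limits hold in law as
$T\to\infty$.
\begin{itemize}
\item[$(i)$] If $\theta<0$, then
$(T^{-1/2}S_T,T^{-1}I_T)\to(\sqrt q\,\cN_1,q)$, where $q=1/(2|\theta|)$.
\item[$(ii)$] If $\theta=0$, then $(T^{-1}S_T,T^{-2}I_T)\to(S^\circ,I^\circ)$.
\item[$(iii)$] If $\theta>0$, then
$(e^{-\theta T}S_T,e^{-2\theta T}I_T)\to(\eta\cN_1,\eta^2)$, where
$\eta=(\cN_2+\mu)/(2\theta\sqrt{\sin\pi H})$.
\end{itemize}
\end{lemma}

\begin{proof}
$(i)$ Take $n=1$, $N=T$, and extend $B$ to the whole line. The stationary
solution $Z$ has spectral density $|\lambda|^{2s}f(\lambda)$, where
$f(\lambda)=(2\pi(\theta^2+\lambda^2))^{-1}$. Let $U$ be obtained from $Z$ by
the filter $|\lambda|^{-2s}$. Then $U$ has the integrable spectral density
$|\lambda|^{-2s}f$, and $\E Z_tU_t=\int f=q$. By Lemma~\ref{fourier}$(ii)$ and
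dominated convergence,
\[
\frac1T\E\|\chi Z\|_{-s}^2=\int|\omega|^{2s}f(\omega)\,
\frac{\|\chi e^{i\omega\cdot}\|_{-s}^2}T\,d\omega\to q,
\]
and likewise $T^{-1}\E\|\chi U\|_s^2\to q$. Hence
\[
\E\|\cG\chi Z-\chi U\|_s^2\le\E\|\chi Z\|_{-s}^2-2qT+\E\|\chi U\|_s^2=o(T).
\]
The Gaussian pair $(Z,U)$ has a spectral density and so is ergodic. It follows
that
\[
\|\cG\chi Z\|_s^2=\int_0^TZ_tU_t\,dt+o_\P(T)=qT+o_\P(T).
\]
The difference $\chi(Y-Z)=(Y_0-Z_0)e_\theta$ stays bounded in $\cH_{-s}$. Thus
$I_T/T\to q$ in probability, and the martingale central limit theorem applies.

$(ii)$ Take $n=1/T$ and $N=1$. Then $(S,I)=(T^{-1}S_T,T^{-2}I_T)$ and
$Y_0\to0$. The element $\Phi$ is affine in $Y_0$, and the law of $B$ does not
depend on $T$.

$(iii)$ Take $n=1$ and $N=T$. Put $\xi_T=Y_0+B(e_{-\theta})$ and
$\phi_T=e^{-\theta T}\cG e_\theta$. By \eqref{split} and \eqref{stable},
$\E\|e^{-\theta T}\Phi-\xi_T\phi_T\|_s^2\to0$. The covariance of $\xi_T$ and
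$B(\phi_T)$ is $\langle e_{-\theta},\phi_T\rangle_s=Te^{-\theta T}\to0$. Hence,
by \eqref{div},
\[
e^{-\theta T}S_T=\xi_TB(\phi_T)+o_\P(1),\qquad
e^{-2\theta T}I_T=\xi_T^2\|\phi_T\|_s^2+o_\P(1).
\]
The variance of $\xi_T$ tends to
$\frac1{2\pi}\int|\lambda|^{2s}(\theta^2+\lambda^2)^{-1}d\lambda
=\theta^{-2H}/(2\sin\pi H)$. It remains to show that
$\|\phi_T\|_s^2\to\frac12\theta^{2H-2}$.

By reflection, $\|\phi_T\|_s$ increases to the supremum of
$|\mathcal L\phi(\theta)|$ over step functions on $[0,\infty)$ with
$\|\phi\|_s\le1$, where $\mathcal L$ is the Laplace transform. The map
$\phi\mapsto w^s\mathcal L\phi(w)$ is an isometry into the Hardy space $H^2$ of
the half-plane $\operatorname{Re}w>0$. The closure of its range is invariant
under multiplication by $e^{-tw}$, $t\ge0$, and contains the outer function
$w^s/(1+w)$. By the Beurling--Lax theorem, this closure is the whole space.
Evaluation at $\theta$ has norm $(2\theta)^{-1/2}$ on $H^2$. So the supremum is
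$\theta^{-s}(2\theta)^{-1/2}$, as required.
\end{proof}

\end{document}
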